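\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\Sighat}{\widehat{\Sigma}}
\newcommand{\Thetahat}{\widehat{\Theta}}
\newcommand{\Thetastar}{\Theta^{*}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{The Sample Threshold for Learning\\ Latent Variable Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent variable Gaussian graphical model (LVGGM) explains $p$ observed variables by $r$ hidden variables and a conditional graph with $s$ edges. Error bounds for these models rest on incoherence, identifiability or eigenvalue conditions, and most need $n\gtrsim p$ samples. In this paper we drop all such conditions and determine how small $n$ can be. Up to absolute constants, the answer is $\min\{p,\sqrt{(r+1)s}\}$. Below this threshold the likelihood is unbounded, and every estimator has infinite worst-case risk even if it is given the graph. Above it, with the graph unknown, the minimax Kullback--Leibler risk is $(s+rp)/n$ up to one logarithm, and maximum likelihood with no eigenvalue constraint attains this rate in R\'enyi divergence. For conditional graphs of treewidth $w$, the threshold is the smaller of the value above and $(r+1)(w+1)$. A low effective rank of the covariance matrix does not lower it.
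\end{abstract}

\section{Introduction}
\label{sec:intro}

Stock returns, movie ratings and gene expression levels are often driven by a few unobserved factors together with sparse local interactions. A latent variable Gaussian graphical model (LVGGM) expresses this through a precision matrix that is sparse minus low-rank. In such applications the number of samples $n$ is frequently far below the number of variables $p$.

\citet{meng2014} asked whether the distribution of an LVGGM can be learned by likelihood methods in this regime. Since their goal is prediction and detection, they measure the error of the marginal precision matrix, not of its two components. Their analysis has three ingredients: conditions on the Fisher information, a covariance matrix of low effective rank, and a ``burn-in'' hypothesis that the estimate is already within a small constant of the truth in Fisher norm. For a regular model with $D$ parameters, the squared Fisher error is of order $D/n$. The last hypothesis therefore cannot be expected to hold when $n<p$.

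In this paper, we find the length of the burn-in period with no condition on the true parameter. Let $\cC$ be the class of all LVGGM with $r$ latent variables and at most $s$ conditional edges, where $2p\le s\le p^2$, and put $n_*=\min\{p,\sqrt{(r+1)s}\}$. We show that the minimax Kullback--Leibler risk $\mathfrak R_n$ over $\cC$ satisfies
\begin{equation}\label{eq:headline}
\mathfrak R_n=\infty\quad\text{if } n\le \frac{n_*}{2}-2,
\qquad
c\,\frac{s+rp}{n}\le \mathfrak R_n\le C\,\frac{(s+rp)\log(np)}{n}\quad\text{if } n\ge Cn_* .
\end{equation}
The same threshold governs maximum likelihood (ML). Below it, the likelihood is unbounded on every data set. Above it, the log-likelihood obeys a curvature inequality on the whole of $\cC$, so that every model that fits the data about as well as the truth is close to the truth.

The latent variables and the edges enter the rate as a sum, but they enter the threshold as a product. In particular, the threshold is not determined by the number of parameters: hiding $r$ nodes of a sparse network adds no parameters, yet it can multiply the threshold by $\sqrt r$. The upper bound has to handle a class that is neither convex nor compact, in which the sparse and low-rank parts may be arbitrarily large and nearly cancel. Our main tool is an argument about sums of overfitting models.

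Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclude} concludes. Complete proofs are in the Appendix. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\lambda_i$, $\sigma_i$ for eigenvalues and singular values in decreasing order. The letters $C,c$ denote positive absolute constants that may change from line to line.

\section{Background and Related Work}
\label{sec:related}

\citet{cpw2012} introduced the convex $\ell_1$ plus nuclear norm estimator for LVGGM. They proved structural consistency under identifiability conditions for $n\gtrsim p$. \citet{ren2012} recover the conditional graph from fewer samples when the low-rank part is entrywise small. The Frobenius bounds of \citet{anw2012} and \citet{xu2017} assume that the low-rank part is not spiky, and \citet{peng2026} give minimax lower bounds of the parametric order.

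The closest work is that of \citet{meng2014}, which builds on the almost strong convexity of \citet{kakade2010}. We cannot use its theorem, because its two assumptions are incompatible as stated. The Fisher information $\mathcal F^*$ is the sum of the four blocks bounded in its Assumption~2, so that $\|\mathcal F^*\|\le 4\kappa^*_{\min}/(c_1\Lambda^2)<\kappa^*_{\min}$, whereas its Assumption~1 gives $\|\mathcal F^*\|\ge\kappa^*_{\min}$.

For fully observed models, \citet{devroye2020} obtain the total variation rate $\sqrt{s/n}$ with no eigenvalue conditions. This is informative only for $n\gtrsim s$. The ML threshold of a graph \citep{buhl1993,uhler2012,gross2018,bernstein2021} is the sample size at which the estimate exists, and \citet{robertson2007} study existence in factor analysis. These results do not bound the error of the estimate. A square root of the dimension also appears in the rank bound of \citet{barvinok1995} and \citet{pataki1998}, and in learning linear matrix families from matrix--vector products \citep{amsel2025}. We know of no earlier work that identifies the threshold $\sqrt{(r+1)s}$ for models with latent variables.

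We borrow the square-root likelihood ratio method \citep{wong1995}, progressive mixtures \citep{barron1987,catoni2004}, and the idea of reducing an unbounded family to a finite list by means of a few samples \citep{ashtiani2020,bendavid2023}. The lattice example uses a singular perturbation in the manner of \citet{cdv1998}.

\section{Problem Setup}
\label{sec:setup}

\subsection{Latent Variable Gaussian Graphical Models}

Let $p\ge2$ and $0\le r<p$. Consider a graph $\cG$ on $p$ observed nodes $O$ and $r$ latent nodes $L$. Each node has a self-edge, which counts as an edge. The subgraph induced on $O$ is the \emph{conditional graph}. Let $\cM(\cG)$ be the set of marginal precision matrices
\[
\Theta=J_{O,O}-J_{O,L}J_{L,L}^{-1}J_{L,O},\qquad J\succ0 \text{ supported on } \cG .
\]
We call $\cG$ \emph{admissible} if it has at most $D$ edges in total, and its conditional graph has at most $s$ edges and treewidth at most $w$. Here $s\ge p$ and $D\ge p+r$. Our model class is
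\[
\cC=\bigcup_{\cG\text{ admissible}}\cM(\cG),
\]
a union over at most $(4p^2+1)^D\le p^{5D}$ graphs.

The \emph{standard class} has $w=p-1$ and $D=s+rp+r$. A linear change of the latent variables makes $J_{L,L}=I$, so this class contains every LVGGM with $r$ latent variables and $s$ conditional edges. It is the class studied by \citet{meng2014}. For general parameters we define
\begin{equation}\label{eq:nstar}
n_*=\min\Big\{p,\ \sqrt{(r+1)s},\ (r+1)(w+1)\Big\},
\end{equation}
and note that $n_*\ge r+1$.

\subsection{Loss Functions}

Let $f_\Theta$ be the density of $\mathcal N(0,\Theta^{-1})$. We use the Kullback--Leibler divergence and the R\'enyi divergence of order $1/2$,
\[
\B(f,g)=-2\log\int\sqrt{fg}\ \le\ \KL(f\,\|\,g).
\]
For Gaussians we write $\B(\Theta,\Thetastar)$. Let $\lambda_i$ be the eigenvalues of $\Theta(\Thetastar)^{-1}$ and let $M=(\Theta+\Thetastar)/2$. Then
\begin{equation}\label{eq:B}
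\B(\Theta,\Thetastar)=\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}
\ \ge\ \frac12\sum_i\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2
=\frac18\big\|M^{-1/2}(\Theta-\Thetastar)M^{-1/2}\big\|_F^2 .
\end{equation}
Thus $\B$ controls the Fisher norm of the error, with the information evaluated at the midpoint. Unlike total variation, it remains informative when $n\ll p$. If $\B=o(p)$, then all but $o(p)$ of the $\lambda_i$ are $1+o(1)$.

\subsection{ML Estimation of LVGGM}

The columns of $X\in\R^{p\times n}$ are independent samples from $f_{\Thetastar}$. With $\Sighat=XX^T/n$, put
\[
\cL(\Theta)=\langle\Sighat,\Theta\rangle-\log\det\Theta .
\]
The infimum over $\cC$ need not be attained. We call any $\Thetahat\in\cC$ with $\cL(\Thetahat)\le\inf_{\cC}\cL+D/n$ an \emph{ML estimate}. It is given neither the graph nor any bound on eigenvalues.

\section{Sample Threshold and Error Bounds for LVGGM Estimation}
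\label{sec:theory}

We first show that no model in the class can collapse onto a sample of size $Cn_*$. We then derive the error bounds from this fact, and finally state the matching lower bounds.

\subsection{No Model Collapses onto the Sample}

The likelihood overfits when some model has very small variance in a direction that the sample happens to miss. The following theorem limits this effect.

\begin{thm}\label{thm:collapse}
There are absolute constants $C_0,C$ such that the following holds with $n_0=\lceil C_0n_*\rceil$. Let $\cG$ be admissible, let $\Sigma\succ0$ be arbitrary, and let $0<\delta<1$. If the columns of $Y\in\R^{p\times n_0}$ are independent $\mathcal N(0,\Sigma)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:collapse}
\tr(\Theta\Sigma)\le (p/\delta)^{C}\,\tr(\Theta YY^T)\qquad\text{for all }\Theta\in\cM(\cG).
\end{equation}
\end{thm}

\begin{proof}[Proof sketch]
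Take $\Sigma=I$, and call $\Theta$ bad if it has unit trace and nearly annihilates a batch of $n$ samples. A sum of $m$ bad matrices has the same conditional graph and $mr$ latent variables. If $mr\lesssim n$, this sum is nearly supported on a leading eigenspace of its sparse part, which has only $s$ parameters whatever the value of $m$. A union bound then shows that the sum has $O(s/n)$ non-negligible eigenvalues. Once $n/r\gtrsim s/n$, we may add more bad matrices than that. Hence all bad matrices lie near one subspace of dimension $O(s/n)$, and a second batch of samples rules them out. The full proof is in Appendix~\ref{app:collapse}.
\end{proof}

\subsection{Error Bounds for LVGGM Estimation}

\begin{thm}\label{thm:main}
Let $n\ge Cn_*$ and let $\Thetastar\succ0$ be arbitrary. With probability at least $1-\delta$,
\begin{equation}\label{eq:curvature}
\cL(\Theta)-\cL(\Thetastar)\ \ge\ \B(\Theta,\Thetastar)-\frac{CD\log(np)+4\log(1/\delta)}{n}
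\qquad\text{for all }\Theta\in\cC .
\end{equation}
In particular, the likelihood is almost surely bounded on $\cC$, and every ML estimate satisfies
\begin{equation}\label{eq:oracle}
\E\,\B(\Thetahat,\Thetastar)\ \le\ \frac{CD\log(np)}{n}+2\inf_{\Theta\in\cC}\KL(f_{\Thetastar}\|f_\Theta).
\end{equation}
\end{thm}

\begin{proof}[Proof sketch]
By Theorem~\ref{thm:collapse}, $n_0$ samples from the midpoint model $(\Theta+\Thetastar)/2$ determine that model up to a polynomial factor. These samples carry at most $n_0\B(\Theta,\Thetastar)$ nats relative to $f_{\Thetastar}$. This bounds the number of essentially different midpoints at each distance from the truth. For $n\ge16n_0$ the likelihood ratio decays faster than this number grows. See Appendix~\ref{app:main}.
\end{proof}

We add some remarks.
\begin{itemize}
\item Inequality~\eqref{eq:curvature} takes the place of restricted strong convexity, with no restriction to a cone or a neighborhood. It applies to any estimate in $\cC$ with a good likelihood, however it was computed. The second term of~\eqref{eq:oracle} is an approximation error, which vanishes if $\Thetastar\in\cC$. By~\eqref{eq:B}, we also have $\|\Thetahat-\Thetastar\|_F\le\|\Thetahat+\Thetastar\|\sqrt{2\B(\Thetahat,\Thetastar)}$.

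\item If a bound $\kappa^{-1}I\preceq\Thetastar\preceq\kappa I$ is known and imposed on the estimate, a standard covering argument gives the rate $D\log(np\kappa)/n$. That argument says nothing about the unconstrained estimate, even when $\Thetastar=I$.

\item The dependence of the threshold on $r$ comes from strong factors. On the subclass with $J_{O,O}\preceq\gamma\Theta$, apply Theorem~\ref{thm:collapse} with $r=0$ to $J_{O,O}$. This gives~\eqref{eq:collapse} with an extra factor $\gamma$. The proof of Theorem~\ref{thm:main} then applies to this subclass for $n\ge C\sqrt s$, with $\log(np\gamma)$ in place of $\log(np)$.
\end{itemize}

For prediction the relevant loss is the excess log-loss, which is the Kullback--Leibler divergence. It penalizes an underestimated variance linearly, where $\B$ does so logarithmically. The same rate holds for this stronger loss.

\begin{thm}\label{thm:kl}
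Let $n\ge Cn_*$.
\begin{enumerate}
\item[(a)] There is a density estimator $\hat f$ with $\E\,\KL(f_{\Thetastar}\|\hat f)\le CD\log(np)/n$ for all $\Thetastar\in\cC$.
\item[(b)] Suppose also that $n$ is even and $n\ge C\sqrt{D\log(np)}$. Let $\Theta_1,\Theta_2$ be ML estimates from the two halves of the sample, and put $\bar\Theta^{-1}=(\Theta_1^{-1}+\Theta_2^{-1})/2$. For every $\Thetastar\in\cC$, with probability at least $0.9$,
\[
\KL(f_{\Thetastar}\|f_{\bar\Theta})\le CD\log(np)/n .
\]
\end{enumerate}
\end{thm}

The estimator in (a) is a mixture of Gaussians. The one in (b) is a single Gaussian, obtained by averaging two fitted covariance matrices. For the standard class with $s\le p^2$ we have $D\le 3n_*^2$, so the extra condition in (b) costs a factor of at most $C\sqrt{\log p}$ in sample size. The proof is in Appendix~\ref{app:kl}.

\subsection{Lower Bounds}

\begin{thm}\label{thm:lower}
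Let $s\ge2p$, and suppose that $D\ge s+4p$ or that $\cC$ is the standard class.
\begin{enumerate}
\item[(a)] If $n\le n_*/2-2$, then $\inf_{\cC}\cL=-\infty$ for every data matrix.
\item[(b)] If $n\le n_*/2-2$, then for every $b>0$ there is a finite set of models in $\cC$, all on one graph, with the following property. For every density estimator $\hat f$, one of these models $\Thetastar$ gives $\B(f_{\Thetastar},\hat f)>b$ with probability at least $1/2$.
\item[(c)] For the standard class with $s\le p^2$ and $n\ge2n_*$, every density estimator satisfies
\[
\sup_{\Thetastar\in\cC}\E\,\KL(f_{\Thetastar}\|\hat f)\ge c\,(s+rp)/n .
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof sketch]
Spend the $s$ edges on $r+1$ cliques of size about $\sqrt{s/(r+1)}$. Each clique can evaluate one block of an inner product $v^Tx$, and the $r$ latent variables can carry the partial sums from one clique to the next. The class therefore contains $I+\beta vv^T$ for all $\beta>0$ and all $v$ in a space of dimension about $\sqrt{(r+1)s}$. Fewer samples than this do not determine $v$. Part (c) is a Bayesian regression calculation. See Appendix~\ref{app:lower}.
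\end{proof}

Theorems~\ref{thm:kl}(a) and~\ref{thm:lower} together give~\eqref{eq:headline}.

\section{Examples}
\label{sec:examples}

\subsection{Effective Rank of the Covariance}

\citet{meng2014} proposed that a small effective rank $\tr(\Sigma)/\|\Sigma\|$ is what makes $n\ll p$ possible. The class $\cC$ and both losses are invariant under rescaling of the variables. In the finite family of Theorem~\ref{thm:lower}(b), multiply the first variable by a large constant. Every covariance matrix in the family then has effective rank at most $2$, and the lower bound is unchanged.

\subsection{Chains, Trees and Factor Models}

Factor analysis has $w=0$. A conditional chain, as in the simulations of \citet{meng2014}, has $w=1$, and so does any forest. In these cases $n_*\le2(r+1)$. Theorems~\ref{thm:main} and~\ref{thm:kl}(a) apply from $C(r+1)$ samples, whatever the value of $p$, and the forest need not be known. The loss per variable is $O((r+1)\log(np)/n)$.

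\subsection{Lattices}

Bounded degree does not have the same effect as bounded treewidth. Let the conditional graph be the $\sqrt p\times\sqrt p$ lattice in which each node is joined to its eight nearest neighbors. Then $s\le5p$, so $C\sqrt{(r+1)p}$ samples suffice. This many are also needed.

\begin{prop}\label{prop:lattice}
If $r+1\le p/16$ and $n\le\frac16\sqrt{(r+1)p}-2$, then the conclusion of Theorem~\ref{thm:lower}(b) holds for LVGGM with $r$ latent variables and this conditional graph.
\end{prop}

\section{Conclusions}
\label{sec:conclude}

With no conditions on its parameters, an LVGGM can be learned at the parametric rate, up to a logarithm, once $n$ exceeds a constant multiple of~\eqref{eq:nstar}. Below a smaller constant multiple, no estimator has finite worst-case risk. These results are statistical. The ML problem is not convex, and we give no polynomial-time algorithm for any of the estimators. Whether an efficient method can reach the threshold, and whether the logarithm in the rate can be removed for a known graph, remain open.

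\newpage
\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Auxiliary Lemmas}

Call a set of $p\times p$ matrices \emph{$D$-rational} if it is contained in $\{F(z)/g(z):z\in\R^D,\ g(z)\neq0\}$, where $g$ and the entries of $F$ are polynomials of degree at most $p^{C}$. The coefficients are unrestricted. By Cramer's rule, $\cM(\cG)$ is $D$-rational for admissible $\cG$. So is its image under any bounded number of sums, products and inversions involving $\Theta$ and fixed matrices. Two positive definite matrices are \emph{within a factor $K$} if $A\preceq KA'$ and $A'\preceq KA$.

\begin{lem}\label{lem:net}
Let $\mathcal A$ be $D$-rational.
\begin{enumerate}
\item[(a)] If all members have norm at most $K$ and $0<\eta\le K$, then $\mathcal A$ contains an $\eta$-net in Frobenius norm of size at most $(pK/\eta)^{CD}$.
\item[(b)] If all members are within a factor $K$ of a fixed $A_0\succ0$, then every member is within a factor $1+1/(np)$ of one of $(Knp)^{CD}$ fixed members.
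\end{enumerate}
\end{lem}

\begin{proof}
A list of $m$ real polynomials of degree at most $d$ in $D$ variables takes at most $(8edm)^D$ sign patterns in $\{-,0,+\}^m$ \citep{warren1968,pollack1993}. Apply this to the polynomials $g\cdot(F_{ij}-tg)$, where $t$ runs over the multiples of $\eta/p$ in $[-K,K]$. Two members with the same pattern differ by at most $\eta/p$ in each entry, which proves (a). For (b), apply (a) to $A_0^{-1/2}\mathcal AA_0^{-1/2}$, whose members have spectrum in $[1/K,K]$, with $\eta=1/(Knp)$.
\end{proof}

\begin{lem}\label{lem:small}
Let $G$ be a $k\times n$ standard Gaussian matrix, with $1\le h\le k\le n/2$, and let $N\ge12$. Then
\[
\Pr\big\{\|G\|\le N,\ \sigma_{k-h+1}(G)\le N^{-3}\big\}\le N^{-hn/2}.
\]
\end{lem}

\begin{proof}
On this event, $\|U^TG\|\le N^{-3}$ for some $k\times h$ matrix $U$ with orthonormal columns. The set of such matrices contains an $N^{-4}$-net in spectral norm of size at most $(3N^4)^{kh}$. Some net point $U_0$ then has $\|U_0^TG\|\le2N^{-3}$. For fixed $U_0$, the $hn$ entries of $U_0^TG$ are independent standard normals, so this has probability at most $(2N^{-3})^{hn}$. The union bound gives $(2\sqrt3/N)^{hn}\le N^{-hn/2}$.
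\end{proof}

Given $N\ge12$, we say that a matrix $X$ \emph{sees} a subspace $H\subset\R^p$ if $\|X^Ty\|\ge N^{-3}\|y\|$ for all $y\in H$.

\begin{lem}\label{lem:see}
Suppose that $\|X\|\le N$ and that $X$ sees $H$. If $Q$ is the orthogonal projector onto $H^\perp$, then $Q+XX^T\succeq N^{-9}I$.
\end{lem}

\begin{proof}
For any $y$ we have $\|y-Qy\|\le N^3(\|X^Ty\|+N\|Qy\|)$. Hence $\|y\|\le2N^4(\|X^Ty\|+\|Qy\|)$, and so $\|y\|^2\le8N^8\,y^T(Q+XX^T)y$.
\end{proof}

\section{Proof of Theorem~\ref{thm:collapse}}
\label{app:collapse}

Replace each $\Theta$ by $\Sigma^{1/2}\Theta\Sigma^{1/2}$, so that the samples become standard Gaussian. Let $V$ be the image, under this map, of the symmetric matrices supported on the conditional graph. It is a linear space of dimension at most $s$. Define the cones
\[
\cK_t=\{S-L\succ0:\ S\in V,\ L\succeq0,\ \rank L\le t\}.
\]
The transformed model lies in $\cK_r$, and $\cK_t+\cK_u\subset\cK_{t+u}$.

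Adding samples only increases the right side of~\eqref{eq:collapse}. We may therefore treat the three terms of~\eqref{eq:nstar} separately, each with a convenient sample size. In each case $X$ is a $p\times n$ standard Gaussian matrix with $n\le2p$, and
\[
N=100pn/\delta\le(p/\delta)^C,\qquad q(\Theta)=\tr(\Theta XX^T).
\]
By Markov's inequality, $\|X\|\le N$ except with probability $\delta/100$. We work on this event.

\paragraph{The term $p$.}
Take $n=2p$. By Lemma~\ref{lem:small} with $k=p$ and $h=1$, we have $XX^T\succeq N^{-6}I$ except with probability $1/N$.

\paragraph{The term $(r+1)(w+1)$.}
We may assume that this term is at most $p$. Take $n=2(r+1)(w+1)$. A graph of treewidth $w$ has an elimination order in which each column of the Cholesky factor is supported on a fixed set of at most $w+1$ coordinates. Hence there are fixed subspaces $U_1,\dots,U_p$ of dimension at most $w+1$ such that every positive definite $S\in V$ equals $AA^T$, with the $j$th column of $A$ in $U_j$. By Lemma~\ref{lem:small}, $X$ sees every sum of $r+1$ of these subspaces, except with probability $p^{r+1}N^{-(r+1)}\le\delta/100$.

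Let $\Theta=S-L\in\cK_r$. Weyl's inequality gives $\lambda_{r+i}(X^TSX)\le\lambda_i(X^T\Theta X)$, so $\sum_{i>r}\sigma_i(X^TA)^2\le q(\Theta)$. Every matrix has a set of at most $r$ columns such that projecting onto their span leaves a squared Frobenius error at most $r+1$ times that of the best rank-$r$ approximation \citep{drvw2006}. Applied to $X^TA$, this gives a submatrix $A_T$ of at most $r$ columns of $A$, and a matrix $K$, with
\[
\|X^T(A-A_TK)\|_F^2\le(r+1)\,q(\Theta).
\]
Each column of $A-A_TK$ lies in a sum of $r+1$ of the $U_j$. Thus $\|A-A_TK\|_F^2\le N^7q(\Theta)$. Let $H$ be the column space of $A_T$, which $X$ sees, and let $Q$ project onto $H^\perp$. Then $\tr(\Theta Q)\le\tr(SQ)=\|QA\|_F^2\le N^7q(\Theta)$. Lemma~\ref{lem:see} gives $\tr\Theta\le N^9(N^7+1)\,q(\Theta)$.

\paragraph{The term $\sqrt{(r+1)s}$.}
Put
\[
k=\big\lceil C_2\sqrt{(r+1)s}\,\big\rceil,\qquad n=2k,\qquad h=\lceil C_1s/k\rceil,
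\]
where $C_1$ is fixed in Step~1 and $C_2=\max\{C_1,30\}$. We may assume $k\le p$, since otherwise the first case applies. Because $r+1\le s$,
\begin{equation}\label{eq:budget}
h(r+1)\le \frac{C_1s(r+1)}{k}+r+1\le2\sqrt{(r+1)s}\le\frac{k}{15}.
\end{equation}
We use $2n$ samples, split into independent matrices $X$ and $X'$.

\medskip\noindent\emph{Step 1: a model that nearly annihilates $X$ has few large eigenvalues.}
We claim that, except with probability $1/N$,
\begin{equation}\label{eq:few}
\lambda_{h+1}(\Theta)\le N^{16}q(\Theta)\qquad\text{for all }\Theta\in\cK_{k-h-1}.
\end{equation}
The set $\{(I+S)^{-1}:S\in V,\ S\succ0\}$ is $s$-rational. By Lemma~\ref{lem:net}, it contains an $\eta$-net with $\eta=N^{-10}$ and size at most $N^{C's}$, for an absolute constant $C'$. Take $C_1=C'+1$.

For each net point $W_0$, let $P_0$ project onto the span of $k$ eigenvectors with the smallest eigenvalues, and let $Q_0=I-P_0$. Apply Lemma~\ref{lem:small} to each $P_0X$. Except with probability $N^{C's-hk}\le1/N$, every net point has $\sigma_{k-h}(P_0X)\ge N^{-3}$. In that case $X$ sees a subspace of dimension $k-h$ in the range of $P_0$. The projector onto its complement differs from $Q_0$ by a matrix of rank $h$. By Lemma~\ref{lem:see},
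\begin{equation}\label{eq:allbut}
\text{all but at most $h$ eigenvalues of } Q_0+XX^T \text{ are at least } N^{-9}.
\end{equation}

Now let $\Theta=S-L\in\cK_{k-h-1}$. Since~\eqref{eq:few} is homogeneous, we may scale so that $\lambda_k(S)=1$. The $k$th smallest eigenvalue of $W=(I+S)^{-1}$ is then $1/2$. If $W_0$ is the nearest net point, it follows that $I-W_0\succeq P_0/3$ and $W_0\succeq Q_0/3$. Therefore
\begin{equation}\label{eq:two}
S\succeq I-W\succeq\tfrac13P_0-\eta I,\qquad
\Theta^{-1}\succeq S^{-1}\succeq W\succeq\tfrac13Q_0-\eta I .
\end{equation}
Write $q=q(\Theta)$. As $\rank L<k-h$, Weyl's inequality and the first part of~\eqref{eq:two} give
\[
q\ge\lambda_1(X^T\Theta X)\ge\lambda_{k-h}(X^TSX)\ge\tfrac13N^{-6}-N^{-8}\ge\tfrac14N^{-6}.
\]
Also $XX^T\preceq q\,\Theta^{-1}$, because $\|\Theta^{1/2}X\|^2\le q$. With the second part of~\eqref{eq:two}, this yields
\[
(3+q)\,\Theta^{-1}\succeq Q_0+XX^T-3\eta I .
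\]
By~\eqref{eq:allbut}, $\lambda_{h+1}(\Theta)\le2N^9(3+q)\le26N^{15}q\le N^{16}q$. This proves~\eqref{eq:few}.

\medskip\noindent\emph{Step 2: all such models lie near one subspace.}
Let
\[
\mathcal Z=\{\Theta\in\cK_r:\ \tr\Theta=1,\ q(\Theta)\le N^{-30}\},\qquad \tau=N^{-12}.
\]
Start from $M=\tau I$. As long as some $\Theta\in\mathcal Z$ violates $\Theta\preceq NM$, replace $M$ by $M+\Theta$. Each step multiplies $\det M$ by more than $N$.

After $m$ steps, with $1\le m\le14h$, we have $M=\tau I+T$, where $T\in\cK_{mr}$, $\tr T=m\le N$ and $q(T)\le N^{-29}$. By~\eqref{eq:budget}, $mr\le k-h-1$. So~\eqref{eq:few} applies to $T$ and gives $\lambda_{h+1}(T)\le N^{-13}\le\tau/p$. Hence
\[
N^m<\det(I+T/\tau)\le e\,(1+N^{13})^h\le N^{14h}.
\]
The procedure therefore stops after fewer than $14h$ steps. The final $M$ has $\lambda_{h+1}(M)\le2\tau$, and $\Theta\preceq NM$ for all $\Theta\in\mathcal Z$. Let $H$ be spanned by its top $h$ eigenvectors, and let $Q$ project onto $H^\perp$. Then
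\[
\tr(\Theta Q)\le2Np\tau\le N^{-10}\qquad\text{for all }\Theta\in\mathcal Z .
\]

\medskip\noindent\emph{Step 3: the second batch sees that subspace.}
Condition on $X$, which fixes $H$. By Markov's inequality and Lemma~\ref{lem:small}, except with probability $\delta/50$, we have $\|X'\|\le N$ and $X'$ sees $H$. By Lemma~\ref{lem:see}, every $\Theta\in\mathcal Z$ then satisfies
\[
\tr(\Theta X'X'^T)\ge N^{-9}-N^{-10}\ge N^{-30}.
\]
A matrix of unit trace in $\cK_r\setminus\mathcal Z$ has $q(\Theta)>N^{-30}$ by definition. Thus $\tr\Theta\le N^{30}\tr(\Theta(XX^T+X'X'^T))$ on all of $\cK_r$. The failure probabilities sum to less than $\delta$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix an admissible $\cG$. For $M\succ0$ and an integer $j\ge1$, let $E^j_M$ be the set of $Y\in\R^{p\times n_0}$ such that
\begin{equation}\label{eq:event}
\tr(MYY^T)\le2^{j+1}pn_0
\quad\text{and}\quad
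\Theta\preceq(2^{j+1}p)^C\tr(\Theta YY^T)\,M\ \text{ for all }\Theta\in\cM(\cG),
\end{equation}
with $C$ as in Theorem~\ref{thm:collapse}. Since $\Theta\preceq\tr(\Theta M^{-1})M$, that theorem and Markov's inequality show that $E^j_M$ has probability at least $1-2^{-j}$ under $f_M^{\otimes n_0}$. In this section we use only $j=1$, and we assume $n\ge16n_0$.

For $\Theta\in\cM(\cG)$, write $M_\Theta=(\Theta+\Thetastar)/2$, $\B_\Theta=\B(\Theta,\Thetastar)$ and $E(\Theta)=E^1_{M_\Theta}$. Direct calculation gives
\begin{equation}\label{eq:mid}
\sqrt{f_\Theta f_{\Thetastar}}=e^{-\B_\Theta/2}f_{M_\Theta}.
\end{equation}
Taking logarithms and integrating against $f_{M_\Theta}$, we get
\begin{equation}\label{eq:midkl}
\KL(f_{M_\Theta}\|f_{\Thetastar})+\KL(f_{M_\Theta}\|f_\Theta)=\B_\Theta .
\end{equation}

\paragraph{Overlapping events have comparable midpoints.}
Suppose that $Y\in E(\Theta)\cap E(\Theta')$. The first condition in~\eqref{eq:event} for $M_{\Theta'}$ gives $\tr(\Theta'YY^T)\le8pn_0$. The second condition for $M_\Theta$ then gives $\Theta'\preceq p^CM_\Theta$. Also $\Thetastar\preceq2M_\Theta$. By symmetry, $M_\Theta$ and $M_{\Theta'}$ are within a factor $p^C$.

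\paragraph{Counting midpoints.}
For $i\ge1$, let $\mathcal S_i=\{\Theta\in\cM(\cG):i-1\le n\B_\Theta<i\}$. Any two laws $P,P'$ and any event $E$ satisfy
\[
\KL(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2 .
\]
For $\Theta\in\mathcal S_i$, take $P=f_{M_\Theta}^{\otimes n_0}$ and $P'=f_{\Thetastar}^{\otimes n_0}$. By~\eqref{eq:midkl}, $\KL(P\|P')\le n_0i/n\le i/16$. Since $P(E(\Theta))\ge1/2$, we obtain $P'(E(\Theta))\ge\frac14e^{-i/8}$.

The law $P'$ does not depend on $\Theta$. Hence a maximal subset of $\mathcal S_i$ with pairwise disjoint events has at most $4e^{i/8}$ elements. By maximality, every midpoint from $\mathcal S_i$ is within a factor $p^C$ of the midpoint of one of them. By Lemma~\ref{lem:net}(b), every such midpoint is within a factor $a=1+1/(np)$ of one of $e^{i/8}(np)^{CD}$ fixed matrices.

If $M$ is within a factor $a$ of $M_0$, then $f_M^{\otimes n}\le a^{np}f_{M_0/a}^{\otimes n}\le e\,f_{M_0/a}^{\otimes n}$ pointwise. Therefore
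\[
\int\sup_{\Theta\in\mathcal S_i}f_{M_\Theta}^{\otimes n}\le e^{i/8}(np)^{CD}.
\]

\paragraph{Conclusion.}
The square root of the likelihood ratio is $\exp\{\frac n4(\cL(\Thetastar)-\cL(\Theta))\}$. By~\eqref{eq:mid},
\begin{align*}
\E\sup_{\Theta\in\cM(\cG)}\exp\Big\{\frac n4\big(\B_\Theta+\cL(\Thetastar)-\cL(\Theta)\big)\Big\}
&=\int\sup_{\Theta\in\cM(\cG)}e^{-n\B_\Theta/4}f_{M_\Theta}^{\otimes n}\\
&\le\sum_{i\ge1}e^{-(i-1)/4}e^{i/8}(np)^{CD}.
\end{align*}
The series converges. Summing over the at most $p^{5D}$ graphs, we find that the same expectation over $\cC$ is at most $(np)^{CD}$. Markov's inequality gives~\eqref{eq:curvature}. Jensen's inequality gives
\[
\E\,\B(\Thetahat,\Thetastar)\le\E[\cL(\Thetahat)-\cL(\Thetastar)]+CD\log(np)/n .
\]
For any fixed $\Theta\in\cC$ we have $\cL(\Thetahat)\le\cL(\Theta)+D/n$ and $\E[\cL(\Theta)-\cL(\Thetastar)]=2\KL(f_{\Thetastar}\|f_\Theta)$. This proves~\eqref{eq:oracle}. \qed

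\section{Proof of Theorem~\ref{thm:kl}}
\label{app:kl}

\paragraph{Part (a).}
We use the progressive mixture rule \citep{barron1987,catoni2004}. Given a prior $\pi$ on countably many densities and $m$ independent samples from $f$, it averages the Bayes predictive densities after $0,\dots,m$ samples. Its output satisfies
\[
\E\,\KL(f\|\hat f)\le\inf_g\Big\{\KL(f\|g)+\frac{\log(1/\pi(g))}{m+1}\Big\}.
\]
Let $Y$ hold the first $n_0\le n/2$ samples. For each admissible $\cG$ and each $j\ge1$, consider the set $\{\Theta\in\cM(\cG):Y\in E^j_\Theta\}$. By~\eqref{eq:event}, any two of its members are within a factor $(2^jp)^C$. Apply Lemma~\ref{lem:net}(b) to it, take the union over $\cG$, and add the identity matrix. This gives a nonempty list $\Lambda_j$ of at most $(2^jnp)^{CD}$ matrices. All sets involved are semialgebraic, so the lists can be chosen measurably in $Y$. Let $\pi$ spread mass $2^{-j}$ uniformly over $\Lambda_j$, and run the rule on the remaining samples.

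Fix an admissible graph of $\Thetastar$, and let $j_*$ be the least $j$ with $Y\in E^j_{\Thetastar}$ for that graph. Then $\Pr(j_*>j)\le2^{-j}$, so $\E j_*\le2$. The list $\Lambda_{j_*}$ contains a matrix $\Theta_0$ within a factor $1+1/(np)$ of $\Thetastar$. It satisfies $\KL(f_{\Thetastar}\|f_{\Theta_0})\le1/n$ and $\log(1/\pi(\Theta_0))\le CD(j_*+\log(np))$. Taking the expectation over $Y$ proves (a).

\paragraph{Part (b).}
Change coordinates so that $\Thetastar=I$, and write $n$ for the size of each half. Put $\varepsilon=D\log(np)/n$ and $\B(\Theta)=\B(\Theta,I)$. By~\eqref{eq:curvature}, with probability at least $0.98$ we have $\B(\Theta_1),\B(\Theta_2)\le C\varepsilon$.

For $\lambda>0$, let $z=(\lambda-1)/(\lambda+1)$ and $\psi(\lambda)=-\frac12\log(1-z^2)$, so that $\B(\Theta)=\sum_i\psi(\lambda_i(\Theta))$. We have
\begin{equation}\label{eq:scalar}
z^2\le2\psi,\qquad \lambda z^2=\lambda-1-2z-z^2,\qquad |\log\lambda-2z|\le2\psi .
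\end{equation}
The last inequality follows from $\log\lambda=2\log(1+z)+2\psi=-2\log(1-z)-2\psi$.

By Weyl's inequality, $\lambda_{2j-1}(\bar\Theta^{-1})\le\max_{i=1,2}\lambda_j(\Theta_i^{-1})$, and the analogous bound holds at the bottom of the spectrum. Since $\psi(1/\lambda)=\psi(\lambda)$ and $\psi$ increases on $[1,\infty)$,
\[
\B(\bar\Theta)\le2\B(\Theta_1)+2\B(\Theta_2)\le C\varepsilon .
\]
Write $Z(\Theta)=(\Theta-I)(\Theta+I)^{-1}$, and put
\[
\bar Z=Z(\bar\Theta),\qquad Z_2=Z(\Theta_2),\qquad F=\bar\Theta^{1/2}\bar Z .
\]
By~\eqref{eq:scalar}, $\|\bar Z\|_F^2+\|Z_2\|_F^2\le C\varepsilon$ and $2\KL(f_I\|f_{\bar\Theta})\le\|F\|_F^2+4\B(\bar\Theta)$. It remains to show that $\|F\|_F^2\le C\varepsilon$.

Let $P$ be the spectral projector of $\Theta_1$ for eigenvalues above $2$. Put $Q_1=I-P$ and $Q_2=I-Z_2=2(I+\Theta_2)^{-1}$. Then $\|Q_i\Theta_iQ_i\|\le2$ and $FF^T\preceq\bar\Theta\preceq2\Theta_i$ for $i=1,2$. Hence $\|Q_i\bar\Theta^{1/2}\|\le2$, and
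\begin{equation}\label{eq:QF}
\|Q_iF\|\le2,\qquad\|Q_iF\|_F^2\le4\|\bar Z\|_F^2\le C\varepsilon .
\end{equation}

Condition on the first half, and let $X$ and $\Sighat$ refer to the second. As $\Theta_2$ ranges over one $\cM(\cG)$, each of the matrices
\[
2Z_2+Z_2^2,\qquad Q_1FF^TQ_1,\qquad Q_2FF^TQ_2
\]
ranges over a $D$-rational set of symmetric matrices of norm at most $4$. For a fixed such matrix $A$, Bernstein's inequality gives $|\langle A,\Sighat-I\rangle|\le\|A\|_F^2+Ct/n$ except with probability $2e^{-t}$. Take $t=CD\log(np)$, and a union bound over all graphs and over the nets of Lemma~\ref{lem:net}(a) with $\eta=1/(np)$. On the event $\|\Sighat-I\|_F\le Cp$, passing to the nearest net point costs $C/n$. So with probability at least $0.98$, all three matrices satisfy
\[
|\langle A,\Sighat-I\rangle|\le\|A\|_F^2+C\varepsilon .
\]
With~\eqref{eq:QF}, this gives $\|X^TQ_iF\|_F^2\le Cn\varepsilon$ for $i=1,2$. Next, by~\eqref{eq:scalar} and $\cL(\Theta_2)\le\cL(I)+D/n$,
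\begin{align*}
\langle Z_2\Theta_2Z_2,\Sighat\rangle
&=\langle\Theta_2-I,\Sighat\rangle-\langle2Z_2+Z_2^2,\Sighat\rangle\\
&\le\log\det\Theta_2-2\tr Z_2+C\varepsilon\ \le\ 2\B(\Theta_2)+C\varepsilon .
\end{align*}
As $FF^T\preceq2\Theta_2$, we get $\|X^TZ_2F\|_F^2\le Cn\varepsilon$. Since $P=Z_2+Q_2-Q_1$, it follows that
\[
\|X^TPF\|_F^2\le Cn\varepsilon .
\]

Finally, $\rank P\le\B(\Theta_1)/\psi(2)\le C\varepsilon\le n/4$, by the extra condition on $n$. The projector $P$ is independent of $X$. By the standard bound on the least singular value of a Gaussian matrix, $\|X^Ty\|\ge\frac14\sqrt n\,\|y\|$ on the range of $P$, except with probability $e^{-n/32}$. Thus $\|PF\|_F^2\le C\varepsilon$. Adding $\|Q_1F\|_F^2$ from~\eqref{eq:QF} completes the proof. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:lattice}}
\label{app:lower}

\paragraph{The construction.}
Put $\rho=r+1$, $m=\lfloor n_*/\rho\rfloor\ge1$ and $k=\rho m$, so that $n_*/2\le k\le p$. Split the first $k$ observed variables into blocks $x_1,\dots,x_\rho\in\R^m$. Let $u_1,\dots,u_r$ be the latent variables, and set $u_0=u_\rho=0$. For $\beta>0$ and a unit vector $v=(v_1,\dots,v_\rho)\in\R^k\subset\R^p$, let $J$ be the matrix of the positive definite form
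\[
\|x\|^2+\beta\rho\sum_{a=1}^{\rho}\big(v_a^Tx_a-u_a+u_{a-1}\big)^2 .
\]
The $\rho$ bracketed terms sum to $v^Tx$, and are otherwise free as $u$ varies. The minimum over $u$ is therefore $\|x\|^2+\beta(v^Tx)^2$. In other words, the marginal precision matrix is
\[
\Theta_v=I+\beta vv^T .
\]
The conditional graph consists of $\rho$ cliques of size $m$ and isolated nodes. It has treewidth $m-1\le w$ and at most $p+\rho m^2/2\le s$ edges. At most $2r+2mr\le4p$ edges touch a latent node. Thus $\Theta_v\in\cC$.

\paragraph{Part (a).}
Since $n<k$, we can choose $v$ orthogonal to all samples. Then $\cL(\Theta_v)=\tr\Sighat-\log(1+\beta)\to-\infty$ as $\beta\to\infty$.

\paragraph{Part (b).}
Fix $b$, $p$ and $n\le k-2$, and let $\beta$ be large. By a volume argument, there is a finite set $\mathcal V$ of at least $c_k(\sqrt\beta/\log\beta)^{k-1}$ unit vectors in $\R^k$ whose pairwise angles $\alpha$ satisfy $\sin\alpha\ge\beta^{-1/2}\log\beta$. Here $c_k>0$ depends only on $k$. A $2\times2$ determinant gives
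\[
\exp\B(\Theta_v,\Theta_{v'})=1+\frac{\beta^2\sin^2\alpha}{4(1+\beta)},
\]
which tends to infinity uniformly over distinct $v,v'\in\mathcal V$. For large $\beta$, therefore,
\begin{equation}\label{eq:three}
\int\sqrt{f_{\Theta_v}f_{\Theta_{v'}}}<\tfrac12e^{-b}\quad(v\ne v'),\qquad
\Theta_v\succ\tfrac12I,\qquad\det\Theta_v<2\beta .
\end{equation}
The rest of the argument uses only these strict inequalities.

Suppose that a density $g$ has $\B(f_{\Theta_v},g)\le b$ for exactly $t$ elements $v\in\mathcal V$. Summing over these elements and using the Cauchy--Schwarz inequality,
\[
t^2e^{-b}\le\Big\|\sum_v\sqrt{f_{\Theta_v}}\Big\|_{L^2}^2\le t+\tfrac12t^2e^{-b}.
\]
So $t\le2e^b$. Also, \eqref{eq:three} gives $f_{\Theta_v}\le(2^{p+1}\beta)^{1/2}f_{I/2}$ pointwise. Hence any estimator satisfies
\[
\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\Pr\nolimits_{\Theta_v}\big\{\B(f_{\Theta_v},\hat f)\le b\big\}
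\le\frac{2e^b\,(2^{p+1}\beta)^{n/2}}{|\mathcal V|}.
\]
Since $n\le k-2$, the right side is below $1/2$ for large $\beta$.

\paragraph{Part (c).}
Now let $m=\min\{r+\lfloor s/p\rfloor-1,\lfloor p/2\rfloor\}$. Then $(s+rp)/(6p)\le m\le2n_*\le n$. For $F\in\R^{(p-m)\times m}$, consider the law of $x=(u,Fu+\xi)$, where $u$ and $\xi$ are independent standard Gaussian vectors.

Make the first $\min\{r,m\}$ coordinates of $u$ latent, and observe in their place copies with independent $\mathcal N(0,\sigma^2)$ noise added. Every conditional edge other than a self-edge touches one of the remaining coordinates of $u$, of which there are at most $\lfloor s/p\rfloor-1$. This model therefore belongs to $\cC$. As $\sigma\to0$, its density converges pointwise to that of $x$. By Fatou's lemma and the lower semicontinuity of $\KL$, it suffices to prove the bound for the laws of $x$.

Give $F$ independent standard normal entries. The Bayes risk is the conditional mutual information between $F$ and a new sample, given the first $n$ samples. It equals
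\[
\frac{p-m}2\,\E\log\big(1+u^T(I+UU^T)^{-1}u\big),
\]
where $U$ is an $m\times n$ standard Gaussian matrix independent of $u$. As $m\le n$, with probability at least $c$ we have both $\|u\|^2\ge m/2$ and $\|I+UU^T\|\le Cn$. The risk is thus at least $cpm/n$, which proves (c). \qed

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
Let $\rho=r+1$ and $m=\lfloor\sqrt p/\lceil\sqrt\rho\,\rceil\rfloor-1$. Then $m\ge1$ and $k=\rho m\ge\sqrt{\rho p}/6$. The lattice contains $\rho$ disjoint squares, each indexed by $\{0,\dots,m\}^2$. On each square take the form
\[
\sum_{i,j<m}(x_{ij}-x_{i+1,j}-x_{i,j+1}+x_{i+1,j+1})^2+\sum_{i\le m}x_{ii}^2,
\]
and add the square of each variable outside the squares. The sum has a matrix $S_0\succeq0$ supported on the lattice. A vector in its kernel vanishes outside the squares, and on each square has the form $x_{ij}=y_i-y_j$ with $y_0=0$. Let $U:\R^k\to\ker S_0$ be this parametrization, and choose $U'\in\R^{p\times(p-k)}$ with $U'^TS_0U'=I$.

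By the construction above, $I_k+\beta vv^T=S_v-L_v$, where $S_v$ is block diagonal with $\rho$ blocks of size $m$, and $L_v\succeq0$ has rank at most $r$. The forms $(y_i-y_j)^2$ span all quadratic forms in $y_1,\dots,y_m$. Hence there is a diagonal matrix $\widetilde S_v$ with $U^T\widetilde S_vU=S_v$. With $U^+$ a left inverse of $U$, put
\[
\Theta_v^\gamma=\gamma S_0+\widetilde S_v-(U^+)^TL_vU^+,\qquad T_\gamma=[\,U,\ \gamma^{-1/2}U'\,].
\]
As $\gamma\to\infty$, we have $T_\gamma^T\Theta_v^\gamma T_\gamma\to I_p+\beta vv^T$. Fix $\beta$ and $\mathcal V$ as in part (b), and then take $\gamma$ large. Every $\Theta_v^\gamma$ with $v\in\mathcal V$ is positive definite, and so is an LVGGM on the lattice with $r$ latent variables. The matrices $T_\gamma^T\Theta_v^\gamma T_\gamma$ satisfy~\eqref{eq:three}. Since $T_\gamma$ is invertible and does not depend on $v$, the proof of part (b) applies.
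\end{proof}

\end{document}
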